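# A finiteness principle and an O(n log n) algorithm for convex best interpolation with obstacles

Claude

*Autonomous unpublished manuscript*

**Summary.** Given lower and upper obstacles on a subset of a compact interval, we look for a convex function between them whose $m$-th derivative has the smallest maximum norm. For every $m\ge2$ we prove that the optimal value is determined, up to a constant factor, by the subproblems with a bounded number of points. Both constants depend only on $m$, and the obstacles are not relaxed. The set may be finite, or arbitrary provided that both obstacles are finite at $m$ points. For finite obstacles at $n$ nodes we obtain a deterministic algorithm which decides solvability and returns a convex spline that respects the obstacles and is optimal within a factor depending only on $m$. It uses $O(n\log n)$ real-number operations, including extraction of roots of polynomials of bounded degree. No condition on the mesh and no nondegeneracy of the data is needed.

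*Mathematics Subject Classification:* 41A29, 41A15, 65D15, 90C25

## 1 Introduction

Let $I$ be a compact interval and $E\subset I$. Let obstacles $\underline y\le\overline y$ be given on $E$, where $\underline y=-\infty$ and $\overline y=+\infty$ are allowed. For a fixed integer $m\ge2$, the problem of convex best interpolation with obstacles is
$$\text{minimize }\ \|f^{(m)}\|_\infty \tag{1}$$
$$\text{subject to }\ \underline y(x)\le f(x)\le\overline y(x),\quad x\in E, \tag{2}$$
$$f\text{ is convex on }I,\quad f\in W^{m,\infty}(I). \tag{3}$$
Denote the infimum by $N(E)$, with $N(E)=\infty$ if the constraints cannot be met. We call $f$ *admissible on* $S\subset E$ if it satisfies the inequalities (2) on $S$. Equal obstacles give interpolation, and the obstacles $y_i\pm\sigma_i$ give convex smoothing with prescribed tolerances. The choice $E=I$ includes interpolation in a strip.

For cubic $C^1$ splines on the data grid and the mean square second derivative, Burmeister, Heß and Schmidt [3] reduced convex interpolation to an unconstrained dual program. Newton's method is observed to solve it with $O(n)$ work. Qi and Qi [15] proved local finite termination of that method under a regularity condition, and named shape-preserving interpolation with obstacles as a problem for further study. Obstacles were treated earlier for cubic splines by Schmidt [16] and, without convexity, by Dontchev [5]. On a fixed grid, however, a convex spline may not exist even when smooth convex solutions do. We therefore leave the knots free.

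Behind the hope for nearly linear work lies the question of how many constraints really interact. With obstacles the interaction is not confined to neighbouring nodes. Take $x_i=i/n$, $0\le i\le n$, with $n$ even, and the obstacles $-x_i^2\pm\frac1{10}$. A straight line is admissible on every interval of length $\frac12$, but the nodes $0,\frac12,1$ exclude every convex function.

The appropriate statement is a *finiteness principle* in the sense of Brudnyi and Shvartsman, in which all small subsets are tested. Without convexity, Fefferman [7] proved one for interpolation, and Fefferman, Israel and Luli [8] proved one for obstacles, in all orders and dimensions. Their proofs use partitions of unity, which destroy convexity. Without smoothness, three points suffice for a convex function between two obstacles [1]. The closest result is due to Drake [6], who proved a finiteness principle on the line for convex functions with $m=2$ and equal obstacles, with the sharp number five. She also expressed the hope for convex counterparts of the $O(n\log n)$ algorithms of Fefferman and Klartag [9]. Those algorithms, and the selection algorithm of [10], impose no convexity and enlarge the prescribed tolerances.

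The purpose of this paper is to handle convexity, arbitrary smoothness and exact obstacles together. Suppose that $E$ is finite, or that both obstacles are finite at $m$ of its points. We prove (Theorem 3.1) that
$$N(E)\le C\sup\{N(S):S\subset E,\ \#S\le K\},$$
with $K$ and $C$ depending only on $m$. For finite obstacles at $n$ nodes we then compute, in $O(n\log n)$ real-number operations, a solution of (2)–(3) that is optimal within a constant factor, whenever one exists (Theorem 4.3). These results concern the maximum norm in (1), and the algorithm is not the Newton method of [15].

Section 2 develops a substitute for partitions of unity. The finiteness principle is proved in Section 3, and the algorithm is derived from it in Section 4. Section 5 contains conclusions.

## 2 Joining convex functions

Put $r=m-2$. The letters $c,C$ denote positive constants depending only on $m$, and "bounded" means bounded by such a constant. For $M>0$ let $\mathcal C(I,M)$ be the set of convex $f\in W^{m,\infty}(I)$ with $|f^{(m)}|\le M$. The *jet* of $f$ at a point consists of its derivatives of orders $0,\dots,m-1$. Members of these classes on adjacent intervals combine to a member on the union if their jets agree at the common end.

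A *spline of size* $k$ is a continuous function with at most $k$ polynomial pieces of degree at most $k$. We fix two $C^m$ splines. The first, $\chi$, takes values in $[0,1]$, equals $1$ on $(-\infty,\frac12]$ and vanishes on $[1,\infty)$. The second, $\beta\ge0$, has support $[0,1]$ and integral $1$, and is symmetric about $\frac12$.

On an interval of length $L$, Taylor's formula and the equivalence of norms on polynomials give
$$L^j\|g^{(j)}\|_\infty\le C\Big(L^{-1}\!\int|g|+L^r\|g^{(r)}\|_\infty\Big),\qquad 0\le j\le r. \tag{4}$$
For convex $f$ on $I=[a,b]$ with chord slope $\tau$, set
$$u(f)=\tau-f'(a)=\int_a^b\frac{b-x}{b-a}f''\,dx,\qquad v(f)=f'(b)-\tau=\int_a^b\frac{x-a}{b-a}f''\,dx .$$
For a cubic, convexity means $u\le2v$ and $v\le2u$. The next two lemmas give the condition that replaces this when the knots are free. Let
$$H=M|I|^{m-1},\qquad \Phi(t)=H\min(t/H,1)^{m/(m-1)}.$$
The function $\Phi$ is nondecreasing, and $\Phi(t)\le\min(t,H)$.

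**Lemma 2.1** *If $f\in\mathcal C(I,M)$, then $\min(u(f),v(f))\ge c\,\Phi(u(f)+v(f))$.*

*Proof.* Scale to $I=[0,1]$, $M=1$. Let $T=\int f''=u(f)+v(f)>0$ and $L=\min(T,1)^{1/(m-1)}$. By (4) on subintervals of length $L$, we have $f''\le CT/L$. Hence half of the mass of $f''$ lies at distance at least $cL$ from both ends. Thus $u(f),v(f)\ge cTL\ge c\Phi(T)$. □

**Lemma 2.2** *Let $\Lambda\ge1$. Let $f_1,f_2\in\mathcal C(I,M)$ have the same end values, with $|f_1''-f_2''|\le\Lambda M|I|^r$. Suppose that the numbers $u,v$ satisfy*
$$u\ge\tfrac12u(f_1),\quad |u-u(f_1)|\le\Lambda H,\quad \Phi(u)\le\Lambda v,$$
$$v\ge\tfrac12v(f_2),\quad |v-v(f_2)|\le\Lambda H,\quad \Phi(v)\le\Lambda u.$$
*Then there is a spline $F\in\mathcal C(I,C_\Lambda M)$ of bounded size with these end values and with $u(F)=u$, $v(F)=v$. Its derivatives of orders $2,\dots,m-1$ are those of $f_1$ at the left end and those of $f_2$ at the right end.*

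*Proof.* Scale to $I=[0,1]$, $M=1$, and let constants depend on $\Lambda$. It suffices to construct $F''$. Let $P$ be the Taylor polynomial of degree $r-1$ of $f_1''$ at $0$, with $P=0$ if $r=0$. Put $g_1=P+x^r$. Then
$$0\le f_1''\le g_1\le f_1''+2x^r.$$
Define $g_2$ in the same way from $f_2$ at the point $1$. Let $A$ be a large constant.

*Case 1: $\int f_1''\ge A$.* The function $g=\chi g_1+(1-\chi)g_2$ is nonnegative and has the required derivatives at the ends. The polynomial $g_1-g_2$ is bounded. Hence $g^{(r)}$ and $g-g_1$ are bounded, and so are the errors $\int(1-x)g-u$ and $\int xg-v$.

By Markov's inequality, $g_1\ge A/2$ on an interval of length $c$. Remove the two errors by adding bounded multiples of two rescaled copies of $\beta$, supported in the two halves of that interval. For large $A$ the result is nonnegative.

*Case 2: $\int f_1''<A$.* Now $u,v\le A':=A+2\Lambda$. If $uv=0$, the hypotheses force $u=v=0$ and $f_1''=f_2''=0$, and the chord will do. Otherwise put
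$$w=\tfrac12(u/A')^{1/(m-1)},\qquad w'=\tfrac12(v/A')^{1/(m-1)}.$$
The conditions on $\Phi$ give $uw\le Cv$ and $vw'\le Cu$. Since $\int_0^wf_1''\le2u(f_1)\le4u$, (4) gives $|g_1^{(j)}|\le Cw^{r-j}$ on $[0,w]$. The analogous bound holds for $g_2$. For $0<\varepsilon\le\frac14$ set
$$F''=g_1\chi\Big(\frac{x}{\varepsilon w}\Big)+\frac{\xi u}{\varepsilon^2w}\beta\Big(\frac{x}{\varepsilon^2w}\Big)+g_2\chi\Big(\frac{1-x}{\varepsilon w'}\Big)+\frac{\xi'v}{\varepsilon^2w'}\beta\Big(\frac{1-x}{\varepsilon^2w'}\Big). \tag{5}$$
The first term has mass $O(\varepsilon u)$. The first two terms are supported in $[0,\varepsilon w]$, so they contribute $O(\varepsilon v)(1+|\xi|)$ to $v(F)$. The last two terms behave symmetrically.

The equations $u(F)/u=v(F)/v=1$ therefore form a linear system for $(\xi,\xi')$ with matrix $\mathrm{Id}+O(\varepsilon)$ and right side $(1,1)+O(\varepsilon)$. For any sufficiently small constant $\varepsilon$ we get $\xi,\xi'\in[\frac12,2]$. Then $F''\ge0$, and $F^{(m)}$ is bounded. □

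The key tool is a pair of splines which enclose all convex functions with given end jets and a given bound. We call them *envelopes*. Write $d(x)$ for the distance from $x$ to the nearer end of $I$.

**Lemma 2.3** *There are constants $C_1\ge1$ and $D$ with the following property. For each $f_0\in\mathcal C(I,M)$ there are splines $F^\pm\in\mathcal C(I,C_1M)$ of size $D$, with the end jets of $f_0$, such that for either sign:*

*(a) If $f\in\mathcal C(I,M)$ has the end values of $f_0$ and $\pm(f-f_0)\le Md^m$, then $\pm(f-F^\pm)\le0$. In particular, $F^-\le f\le F^+$ for every $f\in\mathcal C(I,M)$ with the end jets of $f_0$.*

*(b) $I$ splits into at most five intervals. On each, either $F^\pm$ is affine, or $|F^\pm-f_0|\ge M|x-x_*|^m$ for an end $x_*$ of that interval.*

*Proof.* By Lemmas 2.1 and 2.2 there is a spline $\hat f\in\mathcal C(I,C'M)$ of bounded size with the end jets of $f_0$, where $C'\ge1$. It satisfies $|\hat f-f_0|\le C'Md^m$. Envelopes for $\hat f$ and the bound $2C'M$ satisfy (a) for $f_0$. They also satisfy (b) for $f_0$, because each estimate used for (b) below either has the form $|F^\pm-\hat f|\ge2C'Md^m$ or holds for every $f$ as in (a).

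We may thus assume that $f_0$ is a spline of bounded size, that $I=[0,1]$ and that $M=1$. Put $g=f_0''$ and $T=\int g$.

*Step 1. A multiplier.* Let $P=\sum_{j<r}p_jx^j$ be the Taylor polynomial of $g$ at $0$, and put $\bar p(x)=\sum|p_j|x^j$. For $\lambda\ge1$ factor $P+\lambda x^r=\lambda\prod_{i=1}^r(x-z_i)$, and set
$$\theta(x)=\prod_{z_i\ne0}\zeta(x/|z_i|),\qquad \zeta(s)=1-(1-s)_+^{r+1}.$$
This is a spline of bounded size with $0\le\theta\le1$ and $|\theta^{(j)}|\le C\theta/x^j$ for $j\le r$. By Mahler's inequalities between coefficients and roots, $\bar p(x)+\lambda x^r$ is comparable to $\lambda\prod\max(x,|z_i|)$. Hence $\theta$ is comparable to $\lambda x^r/(\bar p+\lambda x^r)$, uniformly in $\lambda$. Since $|g^{(j)}|\le C(\bar p+x^r)/x^j$, we obtain
$$|(\theta g)^{(j)}(x)|\le C\lambda x^{r-j},\qquad 0\le j\le r.$$
Thus $w_1(x)=\int_0^x(x-t)\theta(t)g(t)\,dt$ has zero jet at $0$ and $|w_1^{(m)}|\le C\lambda$. Also $f_0-w_1$ is convex.

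Next, $g(t)\ge|P(t)|-t^r$ and $\int_{x/4}^{x/2}|P|\ge cx\bar p(x)$. Consequently there is a constant $\lambda_0$ such that
$$\int_{x/4}^{x/2}\theta g\ge4x^{m-1}\ \text{ and hence }\ w_1(x)\ge2x^m,\qquad\text{if }\lambda\ge\lambda_0,\ \ \bar p(x)\ge\lambda_0x^r. \tag{6}$$
Let $w_2$ be the corresponding function built from the right end.

*Step 2. The case $T\ge A$, for a large constant $A$.* As in Lemma 2.2, $g\ge A/2-2$ on an interval $Y$ of length $c$. Let $\chi_Y$ be $\chi$ rescaled to $Y$, and take $\lambda=\lambda_0$. Since $\bar p(x)/x^r\ge\bar p(1)\ge T-1$, (6) holds on $(0,1]$, and likewise for $w_2$. Put
$$F^+=f_0+\chi_Yx^m+(1-\chi_Y)(1-x)^m,\qquad F^-=f_0-\chi_Yw_1-(1-\chi_Y)w_2.$$
Their second derivatives are nonnegative off $Y$, and also on $Y$ if $A$ is large. Moreover $\pm(F^\pm-f_0)\ge d^m$. This gives (a) and (b).

If $T=0$, take $F^\pm=f_0$. It remains to treat $0<T<A$.

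*Step 3. The upper envelope.* Define $F^+$ by (5), with $u=u(f_0)$, $v=v(f_0)$, $g_1=P+m^2x^r$ and the corresponding $g_2$. By Lemma 2.1, the argument of Case 2 above applies.

On $[0,\varepsilon w/2]$ we have $(F^+-f_0)''\ge(x^m)''$, so $F^+\ge f_0+x^m$. On $[\varepsilon w/2,\varepsilon w]$ the second term of (5) gives
$$F^+-f_0-x^m\ge\tfrac18\varepsilon wu-Cw^r(\varepsilon w)^2\ge0$$
for small $\varepsilon$. The right end is symmetric. So any $f$ as in (a) lies below $F^+$ on $[0,\varepsilon w]$ and on $[1-\varepsilon w',1]$. In between, $F^+$ is affine and $f$ is convex. This proves (a) and (b).

*Step 4. The lower envelope.* Let $f\ge f_0-d^m$ be as in (a). Then $u(f)\le u(f_0)$ and $v(f)\le v(f_0)$, so $\int f''\le T$.

Suppose $P\ne0$. By (4), $\bar p(1)$ is bounded. Choose a constant $\lambda_1\ge\lambda_0$ so large that the solution $a>0$ of $\bar p(a)=\lambda_1a^r$ is at most $\frac14$. For $\lambda>\lambda_1$, the inequality $\lambda|z_i|^r\le\bar p(|z_i|)$ implies $\rho:=\max|z_i|\le(\lambda_1/\lambda)^{1/r}a$. Also $g\le(\lambda_1+1)a^r$ on $[0,a]$. We can therefore fix a constant $\lambda$ such that
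$$\rho\le a/8,\qquad \int_0^\rho g\le a^{m-1}. \tag{7}$$
If $P=0$, put $a=\rho=0$; in this case $\theta=1$.

Let $F_1=f_0-w_1$. Its second derivative $k_1=(1-\theta)g$ is supported in $[0,\rho]$. We claim that $f\ge F_1$. Let $\ell$ be the tangent of $f_0$ at $0$. If $a=0$, then $F_1=\ell\le f$. Otherwise the claim on $[0,a]$ follows from (6). Further, $(f-\ell)(a)\ge w_1(a)-a^m\ge a^m$. For $x\ge a$, convexity and (7) now give
$$(f-\ell)(x)\ge xa^{m-1}\ge x\int k_1\ge(F_1-\ell)(x).$$
This proves the claim. Define $F_2\le f$ and $k_2=F_2''$ from the right end in the same way.

The function $e=g-k_1-k_2$ is nonnegative and has bounded $r$-th derivative. Let $\mu$ be its mass and $z$ its centre of mass. If $a>0$, then $e$ has mass at least $4a^{m-1}$ on $[a/4,a/2]$ by (6). With (7) this gives $\int k_1\le\mu/4$ and $\int(x-\rho)e\ge0$. Both statements are trivial if $a=0$. By symmetry, $T\le2\mu$ and $z$ lies between the supports of $k_1$ and $k_2$. Lemma 2.1, applied to a second primitive of $e$, gives $d(z)\ge cL$, where $L=\mu^{1/(m-1)}$.

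Let $G$ have the value and slope of $f_0$ at $0$, and let $G''=k_1+k_2+\mu\delta_z$. Then $G$ also has the value and slope of $f_0$ at $1$. It equals $F_1$ on $[0,z]$ and $F_2$ on $[z,1]$. Hence $G\le f$.

Define $F^-$ by replacing $\delta_z$ with a copy of $\beta$ of mass one on $[z-\omega,z+\omega]$, where $\omega=\varepsilon^2L$. Then $F^-=G$ off this interval, and $F^-\le G+\mu\omega$ on it. By (4), $f''\le C\mu/L$. For $|x-z|\le\omega$ and $t=\varepsilon L$ we get
$$f(x)\ge\tfrac12\big(G(x+t)+G(x-t)\big)-C\mu t^2/L\ge G(x)+\tfrac12\mu(t-\omega)-C\varepsilon^2\mu L.$$
For a small constant $\varepsilon$ it follows that $f-F^-\ge\varepsilon L^m/4\ge(2\omega)^m$ there. This proves (a). It also proves (b), since elsewhere $F^-$ is affine except on the supports of $k_1$ and $k_2$, where (6) applies. The function $F^-$ has the end jets of $f_0$, bounded size and a bounded $m$-th derivative. □

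**Lemma 2.4** *Let $f_1,f_2\in\mathcal C(I,M)$ agree at $z_0<\dots<z_{m+1}$, where $I=[z_0,z_{m+1}]$. For a constant $C_2\ge1$ there is $F\in\mathcal C(I,C_2M)$ with the jet of $f_1$ at $z_0$ and the jet of $f_2$ at $z_{m+1}$.*

*If in addition $2f_1-f_2$ is convex and $h=f_1-f_2$ has no other zeros in $I$, then $F$ can be chosen with $h\,(F-f_2)\ge0$ on $I$.*

*Proof.* Let $J=[a,b]$ be the longest of the intervals $[z_i,z_{i+1}]$, $1\le i<m$. Let $J^-$ and $J^+$ be its neighbours in the partition of $I$. By Rolle's theorem, $|h''|\le CM|J|^r$ on $J$. With $u,v,H$ referring to $J$, put $u_i=u(f_i)$, $v_i=v(f_i)$ and
$$\delta_i=\min(u_i,v_i,H),\qquad u=\max(u_1,\delta_2/2),\qquad v=\max(v_2,\delta_1/2).$$
By Lemma 2.1, $\Phi(v_2)\le C\delta_2\le Cu$. Also $\Phi(\delta_1/2)\le u_1\le u$. Hence $\Phi(v)\le Cu$, and symmetrically $\Phi(u)\le Cv$. Lemma 2.2 defines $F$ on $J$.

If $u=u_1$, continue to the left by $f_1$. Otherwise $u_1<\delta_2/2$, and the slope at $a$ has been lowered by $\Delta=\delta_2/2-u_1$. Let $u^-,v^-$ be the values of $u(f_1),v(f_1)$ on $J^-$. The number $v^-+u_1$ is the difference of the chord slopes on $J$ and $J^-$. These slopes are shared by $f_2$, so $v^-+u_1\ge u_2\ge\delta_2$. Therefore
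$$v^-\ge\delta_2/2,\qquad v^--\Delta\ge v^-/2.$$

We claim that $\Delta\le CM|J^-|^{m-1}$. Put $L=\frac12(\delta_2/M)^{1/(m-1)}\le|J|/2$. It suffices to show $|J^-|\ge cL$, so assume $|J^-|<L$. Let $T=\int_{J^-}f_1''\ge\delta_2/2$. Then $\int_a^{a+L}f_1''\le2u_1\le2T$ and $ML^{m-1}\le2T$. By (4) on $J^-\cup[a,a+L]$, we have $f_1''\le CT/L$ there. Integrating over $J^-$ proves the claim.

Now Lemmas 2.1 and 2.2 apply on $J^-$, with $f_1$ at both ends and the numbers $u^-$, $v^--\Delta$. They join $f_1$ to $F$. The right side is symmetric. There $F'(b)-f_2'(b)=v-v_2=th'(b)$ for some $t\in[0,1]$, since $h'(b)=v_1-v_2$.

Under the additional hypotheses $u_1\ge u_2/2$, so $F=f_1$ to the left of $a$. Only $J$ and $J^+$ need attention. On either interval let $s$ be the sign of $h$ in the interior. We have
$$F-f_2=h+O(M|x-a|^m)\ \text{ on }J,\qquad F-f_2=th'(b)(x-b)+O(M|x-b|^m)\ \text{ on }J\cup J^+.$$
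Here $s\,h'(b)(x-b)\ge0$, and $F-f_2$ has zero jet at the right end of $J^+$. Thus $s(f_2-F)\le CMd^m$ on each of the two intervals. On each, replace $F$ by its envelope of sign $s$ for the bound $CM$, and apply Lemma 2.3(a) to $f_2$. □

## 3 The finiteness principle

Solutions of different subproblems need not cross, so Lemma 2.4 cannot join them directly. We compare them instead with a function that violates the obstacles as little as possible. A function that corrects its violations must cross it wherever the violation changes sign.

**Theorem 3.1** *There are constants $K$ and $C$, depending only on $m$, with the following property. Let $E\subset I$ be finite, or let it contain $m$ points at which both obstacles are finite. Suppose that for every $S\subset E$ with at most $K$ points some function in $\mathcal C(I,M)$ is admissible on $S$. Then some function in $\mathcal C(I,CM)$ is admissible on $E$.*

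*The same holds, for arbitrary $E$, if all these functions are required to have given jets at the ends of $I$.*

*Proof.* Put $\kappa=m+3$ and $M^*=2C_1M$. Fix an integer $Q\ge8\kappa C_2$, and let $K=2m(Q+2\kappa)+1$. Every construction below preserves prescribed end jets, so both versions are proved together.

Bounds at $m$ points, or a prescribed jet, define a subset of $\mathcal C(I,M^*)$ that is compact in $C(I)$. By the finite intersection property we may assume that $E$ is finite. We may also add $m$ points with finite obstacles, so wide that they are respected by a chosen solution for each of the finitely many sets $S$. Then
$$\Psi(f)=\sum_{x\in E}\operatorname{dist}\big(f(x),[\underline y(x),\overline y(x)]\big)^2$$
attains its minimum over $\mathcal C(I,M^*)$ at some $f^*$.

Suppose that $\Psi(f^*)>0$. Let $V$ be the set of points at which $f^*$ violates (2). Put $s(x)=1$ if $f^*(x)$ is too low and $s(x)=-1$ if it is too high. We shall find $F\in\mathcal C(I,M^*)$ with
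$$s\,(F-f^*)>0\quad\text{on }V. \tag{8}$$
Then $\Psi$ has negative derivative at $f^*$ in the direction $F-f^*$, a contradiction.

Divide $V$, from left to right, into *runs* $V_1,\dots,V_R$. These are the maximal strings of consecutive points of $V$ with the same sign $s$.

*Step 1. Correcting a group of runs.* Consider a group of at most $Q+2\kappa$ consecutive runs. To a function assign the vector of its jets at the first and last points of these runs. This vector has at most $K-1$ entries. For each point $x$ of the group, let $\Gamma_x$ be the set of vectors that arise from functions in $\mathcal C(I,M)$ admissible at $x$.

These sets are convex, and any $K$ of them intersect. By Helly's theorem they all intersect. (This use of Helly's theorem on jets follows Shvartsman and Fefferman; see [7,8].) Hence there are functions $f_x\in\mathcal C(I,M)$, each admissible at its own point $x$, which share their jets at the ends of all the runs of the group.

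Take one of these functions. On the convex hull of each run with more than one point, replace it by its envelope of sign $s$. By Lemma 2.3(a) the result $f\in\mathcal C(I,M^*/2)$ satisfies $s(x)(f(x)-f_x(x))\ge0$ at every point $x$ of the group. Therefore
$$\tilde f=\tfrac12(f+f^*)\in\mathcal C(I,\tfrac34M^*),\qquad s\,(\tilde f-f^*)>0\ \text{ on the group}.$$

*Step 2. Returning to $f^*$.* Let $X$ be the convex hull of $\kappa$ consecutive runs of the group. Then $h=\tilde f-f^*$ has at least $m+2$ zeros in $X$. If it has infinitely many, its jet vanishes at an accumulation point, and we can switch from $\tilde f$ to $f^*$ there. Otherwise apply Lemma 2.4 to $m+2$ consecutive zeros, noting that $2\tilde f-f^*=f$ is convex.

In both cases we pass from $\tilde f$ to $f^*$ within $X$ by a function $G\in\mathcal C(X,C_2M^*)$ with $s\,(G-f^*)\ge0$ on $V\cap X$. By reflection we can also pass from $f^*$ to $\tilde f$.

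*Step 3. Averaging.* For $\sigma\in\{1,\dots,Q\}$, cut the sequence of runs after each $V_j$ with $j\equiv\sigma\pmod Q$ and $\kappa\le j\le R-\kappa$. The resulting groups have at most $Q+2\kappa$ runs. Use on each group its function $\tilde f$, the first and last being used up to the ends of $I$.

At the cut $j$, pass to $f^*$ within the $\kappa$ runs before the cut, and from $f^*$ to the next function within the $\kappa$ runs after it. This takes place inside
$$X_j=\operatorname{conv}(V_{j-\kappa+1}\cup\dots\cup V_{j+\kappa}).$$
For fixed $\sigma$ these intervals are disjoint. We obtain a convex $F_\sigma\in W^{m,\infty}(I)$ with $|F_\sigma^{(m)}|\le C_2M^*$ and $s\,(F_\sigma-f^*)\ge0$ on $V$. Outside the intervals $X_j$ belonging to $\sigma$, the latter inequality is strict and $|F_\sigma^{(m)}|\le\frac34M^*$.

A point lies in at most $2\kappa<Q$ of all the intervals $X_j$, and each $j$ belongs to one $\sigma$. Hence $F=Q^{-1}\sum_\sigma F_\sigma$ satisfies (8), and
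$$|F^{(m)}|\le\Big(\frac34+\frac{2\kappa C_2}{Q}\Big)M^*\le M^*.$$
This is the desired contradiction. □

**Remarks** (i) Taking any $M>\sup_{\#S\le K}N(S)$ gives the inequality stated in Section 1.

(ii) For the obstacles $y_i\pm\sigma_i$, the theorem determines, within a constant factor, the best smoothness of a convex fit with the given tolerances. The tolerances may vary arbitrarily from node to node and may vanish.

## 4 Computing a solution

We first show that two solutions can be joined where the strip between them is narrow. We then show that nearly optimal solutions need few pieces.

Let $f\in\mathcal C(Z,M_1)$, and let $q$ be continuous on $Z$. A closed subinterval $X$ of positive length is a *contact interval at level* $M_1$ if some function in $\mathcal C(X,M_1)$ with the end jets of $f$ meets $q$ at a point of $X$. Otherwise $X$ is *free*. Subintervals of free intervals are free, and $f-q$ has no zero on a free interval. Lemma 2.3 gives the following fact.

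**(F)** If $f\in\mathcal C(X,M)$ and $X$ is free at level $C_1M$, then one of the envelopes of $f$ on $X$ lies between $f$ and $q$.

Put $\nu=(K+1)(m+2)$.

**Lemma 4.1** *Suppose that $f,q\in\mathcal C(Z,M_1)$ have $\nu$ disjoint contact intervals at level $M_1$. Then some function in $\mathcal C(Z,CM_1)$ lies between $f$ and $q$ and has the jet of $f$ at the left end and that of $q$ at the right end. The same holds with the ends exchanged.*

*Proof.* Apply Theorem 3.1 with these end jets and the obstacles $\min(f,q)$ and $\max(f,q)$. Any set $S$ of at most $K$ points misses the convex hull of some $m+2$ successive contact intervals. Modify $f$ on each of them so that it meets $q$, and pass to $q$ by Lemma 2.4. The result equals $f$ or $q$ at every point of $S$. □

**Lemma 4.2** *Let $f\in\mathcal C(Z,M)$, and let $q$ be any polynomial of degree at most $k$. Then there is a spline in $\mathcal C(Z,CM)$ which has the end jets of $f$, lies between $f$ and $q$, and has size bounded in terms of $m$ and $k$.*

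*Proof.* Splines of a given size in $\mathcal C(Z,CM)$ with given end jets form a compact subset of $C(Z)$. So it suffices to lie between $f$ and $q$ on a finite set $S$ containing the ends, with bounds independent of $S$. Call an interval between consecutive points of $S$ a *gap*. On a gap either envelope will serve.

By subdividing $Z$ we may assume one of two cases:

1. One of the inequalities $q''<0$, $|q^{(m)}|>C_1M$ holds throughout the interior of $Z$.
2. $q\in\mathcal C(Z,C_1M)$.

We use the following scan. Starting at the left end, take the shortest contact interval that begins there and ends in $S$. Restart at the next point of $S$, and continue. Each chosen interval is a gap, possibly preceded by a free interval. If the scan cannot continue, what remains is free or a single point.

*Case 1.* Use the level $C_1M$. There cannot be $m+1$ disjoint contact intervals. Otherwise a function in $\mathcal C(Z,C_1M)$ would agree with $q$ at $m+1$ points, which the divided differences of orders $2$ and $m$ exclude. So $Z$ consists of boundedly many gaps and free intervals, and (F) finishes the proof.

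*Case 2.* Enlarge $M$ and normalize so that $f,q\in\mathcal C(Z,1)$. Use the level $2C_1$, and scan from both ends, stopping after $\nu$ contact intervals. If a scan ends earlier or the two scans meet, we finish as in Case 1.

Otherwise the scans cover disjoint end intervals $Z_1,Z_2$. By Lemma 4.1 there is $\tilde f\in\mathcal C(Z,C_3)$, for a constant $C_3$, which lies between $f$ and $q$, has the end jets of $f$, and equals $q$ between $Z_1$ and $Z_2$. It remains to replace $\tilde f$ by a spline on each of the boundedly many free intervals in $Z_1\cup Z_2$, keeping its end jets. By (F) and Lemma 2.3(b), used with the bound $2$, such an interval splits into at most five intervals of the following two kinds.

*(i) An affine function $\ell$ lies between $f$ and $q$.* Split into at most four parts on which $\tilde f-\ell$ is monotone and of one sign. On such a part, any convex $F$ with the end jets of $\tilde f$ has $F-\ell$ monotone and of the same sign. Hence one envelope of $\tilde f$ lies between $\tilde f$ and $\ell$.

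*(ii) After a translation or reflection, the interval is $[0,L]$ and $h=|f-q|\ge2x^m$.* Let $A$ be a constant, large compared with $C_3$. We first split $[0,L]$ into boundedly many parts on which
$$h(x)\ge A(x-x_*)^m, \tag{9}$$
where $x_*$ is the left end of the part.

Let $P$ be the Taylor polynomial of degree $m-1$ of $h$ at $0$. Then $|h-P|\le x^m$, so $P\ge x^m$. Cut at the solutions of $P=(A+1)x^m$. Where $P\ge(A+1)x^m$, (9) holds. On any other part $[a,b]$, the polynomial $t^mP(1/t)$ takes values in $[1,A+1]$ for $1/b\le t\le1/a$, and it vanishes at $t=0$. This forces $a>0$ and, by Markov's inequality, $b\le C(A+1)a$. Pieces of $[a,b]$ of length at most $a/A$ satisfy (9).

On a part satisfying (9), the function $\tilde f-(f+q)/2$ differs by at most $h/4$ from its Taylor polynomial $R$ of degree $m-1$ at $x_*$. Cut at the sign changes of $R$. On each resulting interval both envelopes of $\tilde f$ differ from $\tilde f$ by at most $C(x-x_*)^m\le h/4$. Use the lower envelope where $R\ge0$ and the upper envelope where $R\le0$. The result lies between $f$ and $q$. □

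An *operation* will mean an arithmetic operation or comparison of real numbers, or the extraction of a real root of a polynomial of bounded degree. We use three known results.

**(A)** Feasibility of a linear program with $n$ constraints in fixed dimension can be decided in $O(n)$ operations [13].

**(B)** A first-order problem over the reals of bounded length and degree can be decided in $O(1)$ operations, and a solution produced if there is one. This is quantifier elimination with semialgebraic choice [2].

**(C)** Let $X$ be a finite weighted set of points in a space of fixed dimension. Consider the subsets of $X$ defined by one fixed semialgebraic formula as its parameters vary. For fixed $\eta>0$ one can compute in $O(\#X)$ operations a nonempty multiset $X'$ of points of $X$, of bounded size, such that the share of each such subset in $X'$ differs by at most $\eta$ from its share of the weight.

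Result (C) is Matoušek's construction of $\eta$-approximations [12]. The subsystem oracle it requires is the enumeration of sign conditions [2]. Weights are handled by taking proportional numbers of copies, rounded so that there are $O(\#X)$ in all.

**Theorem 4.3** *Fix $m\ge2$. Let $E=\{x_0<\dots<x_n\}$, $n\ge2$, $I=[x_0,x_n]$, and let the obstacles be finite. In $O(n\log n)$ operations a deterministic algorithm either reports correctly that (2)–(3) have no solution, or returns a spline $s$ that satisfies (2)–(3) and*
$$\|s^{(m)}\|_\infty\le C\,N(E).$$
*The spline has bounded degree and at most $Ct$ pieces. Here $t$ is the least number of pieces of an admissible piecewise polynomial of degree at most $D$, with no continuity or convexity required.*

*Proof.* Divide $E$ from left to right into *segments*, each being the longest string of nodes on which some polynomial of degree at most $D$ is admissible. This greedy division has $t$ segments. By (A), with doubling and bisection, it costs $O(n\log n)$ operations. Put $B=\nu(D+1)$.

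*Step 1. A local solver.* Let $Y$ be the convex hull of at most $2B$ consecutive segments, containing $n'\ge2$ nodes. Consider the problem on $Y$, with or without prescribed end jets, and let $N_Y$ be its value. Apply Lemma 4.2 on the hull of each segment and Lemma 2.3 between segments. For every $M>N_Y$ this gives an admissible spline in $\mathcal C(Y,CM)$ of a bounded size $D_1$.

We use the reweighting idea of Clarkson [4] and Littlestone [11]. Let $\eta=1/(9K)$, give every node weight one, and perform $T=\lceil\eta^{-1}\log_2n'\rceil$ rounds. Round $j$ has three parts.

1. Apply (C) to the weighted nodes, viewed as points $(x,\underline y(x),\overline y(x))$, and to the sets of nodes violated by splines of size $D_1$. This gives a sample of bounded size.
2. By (B), find a convex spline $F_j\in W^{m,\infty}(Y)$ of size $D_1$ that is admissible on the sample, has the end jets if they are prescribed, and minimizes $\|F_j^{(m)}\|_\infty$. If there is no such spline, report $N_Y=\infty$.
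3. Double the weights of the nodes violated by $F_j$.

The minimum is attained when the feasible set is nonempty. This follows from compactness if jets are prescribed or the sample has three distinct nodes, since a convex function bounded at three points is bounded between them. Otherwise a line is optimal. Moreover $\|F_j^{(m)}\|_\infty\le CN_Y$.

Each $F_j$ violates at most the fraction $\eta$ of the current weight. The final total weight is therefore at most $n'(1+\eta)^T\le2^{3\eta T}$. Hence no node is violated in more than $3\eta T$ rounds.

Now apply (C) with the roles exchanged, as in the sparsification of majority votes by Moran and Yehudayoff [14]. The points are the splines $F_j$, and the subsets are $\{j:F_j(x)\notin[a,b]\}$. We obtain a bounded number $T'$ of these splines such that each node is violated by at most $k=\lfloor4\eta T'\rfloor$ of them.

At every $x\in Y$ take the $(k+1)$-th smallest and the $(k+1)$-th largest of their values as new obstacles. These are splines of bounded size, and at the nodes they lie between the original obstacles. At each point they exclude at most $2k$ of the $T'$ splines. Since $2kK<T'$, one of these splines respects the new obstacles at any $K$ given points.

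Theorem 3.1 therefore applies to the new obstacles. Apply Lemma 4.2 to the resulting function and to each polynomial piece of the new lower obstacle. It follows that there is a convex spline in $W^{m,\infty}(Y)$, of a bounded size $D_2$, that respects the new obstacles and any prescribed jets. By (B) we find one of least norm. This norm is at most $C\max_j\|F_j^{(m)}\|_\infty\le CN_Y$. The solver costs $O(n'\log n')$ operations.

*Step 2. Assembly.* Group the segments into blocks of $B$, the last possibly shorter, with convex hulls $Z_1,\dots,Z_J$. If $J\le2$, Step 1 solves the whole problem. Otherwise apply it on each $\operatorname{conv}(Z_j\cup Z_{j+1})$. If one of these problems has no solution, neither has the original problem. If all do, we obtain solutions $f_j$ with $\|f_j^{(m)}\|_\infty\le CN(E)$.

Let $2\le j\le J-1$, and let $M$ exceed the norms of $f_{j-1}^{(m)}$ and $f_j^{(m)}$. The block $Z_j$ contains $\nu$ disjoint intervals, each the convex hull of $D+1$ consecutive segments. No spline of size $D$ is admissible on the nodes of such an interval. Indeed, one of its pieces would contain the first nodes of two segments, against the maximality of the earlier segment.

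Every function between $f_{j-1}$ and $f_j$ is admissible on $E\cap Z_j$. So by (F) all $\nu$ intervals are contact intervals for this pair at level $C_1M$. By Lemma 4.1, the problem on $Z_j$ with the left jet of $f_{j-1}$ and the right jet of $f_j$ has value at most $CM$. Solve it by Step 1.

Define $s$ by these solutions on $Z_2,\dots,Z_{J-1}$, by $f_j$ between $Z_j$ and $Z_{j+1}$, and by $f_1$ and $f_{J-1}$ on the two end blocks. All jets match, so $s$ satisfies (2)–(3) and $\|s^{(m)}\|_\infty\le CN(E)$. It has $O(J)$ pieces. Each node takes part in at most three calls of the local solver, which gives the operation count. □

## 5 Conclusions

In the maximum norm, convex best interpolation with obstacles is governed, up to a constant factor, by boundedly many constraints at a time. This holds in every order of smoothness. For finite obstacles at $n$ nodes, a solution that meets them exactly and is optimal within a constant factor can be computed with nearly linear work, whatever the mesh and the data.

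The constants produced by the proofs are large, and Theorem 4.3 is a complexity bound rather than a practical procedure. We have not determined the least $K$, nor whether the factor $C$ tends to $1$ as $K$ grows. It would also be valuable to have a counterpart for the mean square norm, and a Newton method that could take the place of the local solver.
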